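# A Short Proof of the Aging Trichotomy for Delayed Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A report on the state of a reversible Markov chain loses value as it ages. Szpankowski's aging trichotomy says how fast: in the nondegenerate cases, like $|\lambda_2|^{2d}$ for a smooth decision, like $|\lambda_2|^d$ for a tied decision, and to exactly zero in finite time for a decision with a margin. We give a shorter proof of the full theorem, with all constants and error terms. The idea is to average over the report first and treat the powers of the eigenvalues as free variables. The smooth case is then the Hessian of one fixed function, and the other two cases are read from a single formula. The argument also gives an explicit error bound, the exponent of every tied decision, and a sharper deadline.

## 1 Introduction

Howard (1966) and DeGroot (1962) measure an observation by the expected gain from acting on the posterior instead of the prior. Szpankowski (n.d.) applies this measure to a Markov chain that is observed at time $t-d$ and acted upon at time $t$. The central result of that paper, its Theorem 3, sorts decisions into three classes by how the gain decays in $d$. This is the theorem we prove. The paper's learnability results and its non-reversible extension are separate statements and are not treated here.

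The three classes have a static precursor. De Lara and Gossner (2020), continuing work of Radner and Stiglitz (1984), distinguish flexible, undecided and confident agents. For these agents a small shift of belief has quadratic, linear and zero value, respectively. Their bounds hold up to multiplicative constants, so they do not give the coefficients needed here. For mutual information, the rate $|\lambda_2|^{2d}$ appears in Lin and Tegmark (2017) and Szpankowski and Vaccaro (2026). The only earlier proof of the full trichotomy that we know is the original one, in Appendices A and C.2 of Szpankowski's paper. It bounds the $\ell^1$ distance from each row of $K^d$ to the prior, then carries that bound through three separate arguments.

We instead keep the eigenfunctions fixed and replace $\lambda_k^d$ by a variable $x_k$. The value of the report becomes a function $F(x)$ that does not depend on $d$, and the theorem describes $F$ near the origin. The joint laws obtained this way are the classical Lancaster family (Lancaster, 1958; Letac, 2008). Calmon et al. (2017) study information measures in related coordinates, and Szpankowski varies $\lambda_2$ with the eigenfunctions fixed in his statistical lower bounds. We also borrow from Section 5 of his paper the device of applying the delay to the rewards.

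**Contributions.** (i) A complete proof of the trichotomy in which the two finite-action cases share one argument and no estimate on the rows of $K^d$ is needed (Section 3). (ii) The exact exponent of every boundary decision, with no nondegeneracy assumption, and a deadline bound that is attained for every prior (Section 4).

## 2 Setup

Let $K$ be an irreducible aperiodic kernel on $\mathcal S=\{1,\dots,N\}$, reversible with respect to its stationary law $\pi>0$. The symbols $\mathbb E$, $\operatorname{Cov}$ and $\operatorname{sd}$ refer to $s\sim\pi$. We write
$$\langle b,f\rangle=\sum_s b(s)f(s),\qquad \langle f,f'\rangle_\pi=\mathbb E[ff'],\qquad \|f\|_{1,\pi}=\mathbb E|f|,\qquad \operatorname{span}f=\max f-\min f .$$

We use one standard fact (Levin and Peres, 2017, Chapter 12), which is needed even to state the theorem. The kernel $K$ has a real $\pi$-orthonormal basis of eigenfunctions $\psi_1\equiv1,\psi_2,\dots,\psi_N$, with real eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. From now on, mode indices run over $2,\dots,N$, so that
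$$\mathbb E\psi_k=0,\qquad \mathbb E[\psi_k\psi_l]=\mathbf 1[k=l].\tag{1}$$
Put $m_k(s)=\pi(s)\psi_k(s)$, so $\langle m_k,f\rangle=\langle\psi_k,f\rangle_\pi$. If $N=2$, read $\lambda_3$ as $0$.

**Definition 1 (Delayed value and filter value).** Let $\Phi$ be a bounded convex function on the simplex $\Delta(\mathcal S)$. Its *delayed value* is
$$\mathcal V_\Phi(d)=\mathbb E\,\Phi(K^d(s,\cdot))-\Phi(\pi),$$
which is nonnegative by Jensen's inequality. For $x=(x_2,\dots,x_N)$, its *filter value* is
$$F(x)=\mathbb E\,\Phi(b_x(s))-\Phi(\pi),\qquad b_x(s)=\pi+\sum_k x_k\psi_k(s)\,m_k,$$
defined whenever every $b_x(s)$ lies in the simplex.

Each $m_k$ sums to zero and $\pi>0$, so $F$ is defined near $0$. Write $\|x\|=\max_k|x_k|$ and $\lambda^d=(\lambda_2^d,\dots,\lambda_N^d)$. The vectors $K^d(s,\cdot)$ and $b_{\lambda^d}(s)$ both pair with $\psi_1$ to give $1$, and with $\psi_k$ to give $\lambda_k^d\psi_k(s)$. They are therefore equal, and
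$$\mathcal V_\Phi(d)=F(\lambda^d),\qquad \|\lambda^d\|=|\lambda_2|^d.\tag{2}$$

## 3 Aging and the filter value

Assume $\lambda_2\ne0$. Put $\mu=\log(1/|\lambda_2|)$ and $\varepsilon_s^{(d)}=K^d(s,\cdot)-\pi$. Let $J=\{k:|\lambda_k|=|\lambda_2|\}$, and let $\lambda'$ be the largest $|\lambda_k|$ with $k\notin J$, or $0$ if there is none. Write $\beta_\Phi$ for the limit, and $\underline\beta_\Phi$ for the lower limit, of $-\frac1d\log\mathcal V_\Phi(d)$, with $-\log0=\infty$.

A *finite-action* payoff has the form $\Phi(b)=\max_{a\in\mathcal A}\langle b,r_a\rangle$ with $\mathcal A$ finite. For such a payoff let $\mathcal A^*=\arg\max_a\langle\pi,r_a\rangle$, fix $a^*\in\mathcal A^*$, and set
$$\delta=\min_{a\notin\mathcal A^*}\langle\pi,r_{a^*}-r_a\rangle,\qquad \rho=\max_{a\notin\mathcal A^*}\operatorname{span}(r_{a^*}-r_a),\qquad L=\sqrt{\frac{1-\pi_{\min}}{\pi_{\min}}},$$
$$\bar D=\max\Big\{0,\Big\lceil\frac1\mu\log\frac{\rho L}{2\delta}\Big\rceil\Big\}.\tag{3}$$
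Here $\pi_{\min}=\min_s\pi(s)$, and $\bar D=0$ if $\mathcal A=\mathcal A^*$ or $\rho=0$. Finally, put
$$g(\varepsilon)=\max_{a\in\mathcal A^*}\langle\varepsilon,r_a\rangle,\qquad \sigma_k=\max_{a\in\mathcal A^*}\langle\psi_k,r_a\rangle_\pi-\min_{a\in\mathcal A^*}\langle\psi_k,r_a\rangle_\pi,\qquad h_k=\tfrac12\sigma_k\|\psi_k\|_{1,\pi}.$$

**Theorem 1 (Aging trichotomy; Szpankowski).**

**(S) Smooth.** *Let $\Phi$ be $C^2$ near $\pi$, and put $w_k=m_k^\top\nabla^2\Phi(\pi)m_k$. Then $w_k\ge0$ and*
$$\mathcal V_\Phi(d)=\tfrac12\sum_kw_k\lambda_k^{2d}+o(|\lambda_2|^{2d})=\int y^d\,d\nu_\Phi(y)+o(|\lambda_2|^{2d}),\tag{4}$$
*where $\nu_\Phi$ places mass $w_k/2$ at $\lambda_k^2$ for each $k$. If $w_2^*=\sum_{k\in J}w_k$ is positive, then $\mathcal V_\Phi(d)\sim\frac12w_2^*|\lambda_2|^{2d}$ and $\beta_\Phi=2\mu$. Otherwise $\mathcal V_\Phi(d)=o(|\lambda_2|^{2d})$. For negative entropy, every $w_k$ equals $1$ and the error in (4) is $O(|\lambda_2|^{3d})$.*

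**(B) Boundary.** *Let $\Phi$ be finite-action with $|\mathcal A^*|\ge2$. For $d\ge\bar D$ we have $\mathcal V_\Phi(d)=\mathbb E\,g(\varepsilon_s^{(d)})$ and*
$$\big|\mathcal V_\Phi(d)-h_2|\lambda_2|^d\big|\le\sum_{k\ge3}h_k|\lambda_k|^d=O(|\lambda_3|^d).\tag{5}$$
*If $|\lambda_2|>|\lambda_3|$, then $\beta_\Phi=\mu$ when $\sigma_2>0$, and $\underline\beta_\Phi\ge\log(1/|\lambda_3|)>\mu$ when $\sigma_2=0$. For any multiplicity of $|\lambda_2|$,*
$$\mathcal V_\Phi(d)=|\lambda_2|^d\;\mathbb E\,g\Big(\sum_{k\in J}\operatorname{sign}(\lambda_k^d)\,\psi_k(s)\,m_k\Big)+O\big((\lambda')^d\big).\tag{6}$$
*If $\mathcal A^*=\{a_1,a_2\}$ and $v=r_{a_1}-r_{a_2}$, then $\sigma_2=|\langle v,\psi_2\rangle_\pi|$ and, for $d\ge\bar D$,*
$$\mathcal V_\Phi(d)=\tfrac12\,\mathbb E\,|\langle\varepsilon_s^{(d)},v\rangle|.\tag{7}$$

**(H) Generic hard.** *Let $\Phi$ be finite-action with $\mathcal A^*=\{a^*\}$. There is a deadline $D_0\le\bar D$ such that $\mathcal V_\Phi(d)=0$ for all $d\ge D_0$.*

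The explicit threshold $\bar D$ in (B) and the explicit error in (5) are additions to the original statement.

*Proof of (S).* Up to a constant, $F$ is a finite average of compositions of $\Phi$ with affine maps, so it is $C^2$ near $0$. We have $F(0)=0$, and the chain rule and (1) give
$$\partial_kF(0)=\mathbb E[\psi_k]\;\nabla\Phi(\pi)^\top m_k=0,\qquad \partial_k\partial_lF(0)=\mathbb E[\psi_k\psi_l]\;m_k^\top\nabla^2\Phi(\pi)m_l=w_k\mathbf 1[k=l].$$
By Taylor's theorem, $F(x)=\frac12\sum_kw_kx_k^2+o(\|x\|^2)$. At $x=\lambda^d$ this is (4). In particular $\mathcal V_\Phi(d)/|\lambda_2|^{2d}\to w_2^*/2$, and convexity gives $w_k\ge0$.

For $\Phi(b)=\sum_sb(s)\log b(s)$, the function $F$ is $C^\infty$ near $0$, so the remainder is $O(\|x\|^3)$. In this case $w_k=\sum_sm_k(s)^2/\pi(s)=1$. $\square$

*Proof of (B) and (H).* **Discard the actions outside $\mathcal A^*$.** Let $x=\lambda^d$ with $d\ge\bar D$. For $a\notin\mathcal A^*$ put $u=r_{a^*}-r_a$ and
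$$f(s)=\langle b_x(s),u\rangle=\mathbb Eu+\sum_kx_k\langle\psi_k,u\rangle_\pi\,\psi_k(s).$$
By (1) and Parseval's identity, $\mathbb Ef=\mathbb Eu$ and $\operatorname{sd}f\le\|x\|\operatorname{sd}u$. Also $\operatorname{sd}u\le\rho/2$, since $u$ is within $\rho/2$ of a constant. With $\mathbf 1_s$ the indicator of $s$, Cauchy–Schwarz and (3) give
$$|f(s)-\mathbb Eu|=\frac{|\operatorname{Cov}(\mathbf 1_s,f)|}{\pi(s)}\le L\|x\|\operatorname{sd}u\le\delta\le\mathbb Eu.\tag{8}$$
Thus $f\ge0$, so $a$ never beats $a^*$. Every action in $\mathcal A^*$ earns $\Phi(\pi)$ at $\pi$, and hence
$$\mathcal V_\Phi(d)=\mathbb E\,g(\varepsilon_s^{(d)})=G(\lambda^d),\qquad\text{where}\quad G(x):=\mathbb E\,g\Big(\sum_kx_k\psi_k(s)\,m_k\Big).$$

**Center the remaining actions.** For each $k$, shift the numbers $\langle\psi_k,r_a\rangle_\pi$, $a\in\mathcal A^*$, by a common constant so that the largest is $\sigma_k/2$ and the smallest is $-\sigma_k/2$. Call the shifted numbers $c_{ak}$. The shift adds to each action's payoff the same multiple of $\psi_k$, which has mean zero. So for every $x$,
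$$\boxed{\,G(x)=\mathbb E\max_{a\in\mathcal A^*}\sum_kc_{ak}\,x_k\,\psi_k(s).\,}\tag{9}$$
The remaining claims are read from (9).

- *One optimal action.* Every $c_{ak}$ is $0$, so $G=0$. This is (H).
- *Two optimal actions.* Here $c_{a_1k}=-c_{a_2k}=\frac12\langle\psi_k,v\rangle_\pi$, so the maximum is an absolute value. This gives (7) and the formula for $\sigma_2$.
- *Any number of optimal actions.* As $a$ varies, the $k$th summand has extreme values $\pm\frac12\sigma_k|x_k\psi_k(s)|$. So $G(x)=h_k|x_k|$ if $x_k$ is the only nonzero coordinate, and in general setting $x_k$ to zero changes $G$ by at most $h_k|x_k|$. Zeroing the coordinates $k\ge3$ gives (5). Zeroing those outside $J$ and taking the factor $|\lambda_2|^d$ out of $g$ gives (6).

The claims about exponents follow from (5), because $h_2>0$ exactly when $\sigma_2>0$. $\square$

**The deadline is the first zero.** The original appendix defines $D_0$ as the first zero of $\mathcal V_\Phi$, and (H) holds with that definition too. Indeed, $\mathcal V_\Phi(d)=\mathbb E\max_aK^d(r_a-r_{a^*})$, and the integrand is nonnegative. So the value vanishes exactly when $K^d(r_a-r_{a^*})\le0$ for every $a$. Applying $K$ preserves this condition.

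**Reading the proof.** The cancellations in (S) are those of the original proof. Step (8) combines the weighted form of Samuelson's inequality (Samuelson, 1968) with Popoviciu's variance bound (Popoviciu, 1935), both derived above. The saving comes from averaging before expanding, and from the centering in (9):

| Task | Original proof | Here |
|---|---|---|
| Preparation | Completeness identity and $\ell^1$ bounds on the rows of $K^d$ | The substitution (2) |
| Smooth case | An expansion in each row, with a uniform remainder estimate | One expansion of $F$ |
| Removing suboptimal actions | One argument for (B), another for (H) | The single step (8) |
| Boundary error | A second row bound and a Lipschitz estimate for $g$ | Read from (9) |
| Boundary constant | A split by the signs of $\lambda_2^d$ and $\psi_2$ | Read from (9) |
| Two-action formula and vanishing in (H) | Separate computations | Read from (9) |

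## 4 What the proof adds

Nothing in this section is needed for Theorem 1. We first find the exponent in the cases where (5) does not determine it.

**Corollary 1 (Every boundary exponent).** *In case (B), for $d\ge\bar D$,*
$$\max_k\frac{\sigma_k|\lambda_k|^d}{2\|\psi_k\|_\infty}\le\mathcal V_\Phi(d)\le\sum_kh_k|\lambda_k|^d.$$
*Hence $\beta_\Phi$ exists and equals $\min\{\log(1/|\lambda_k|):\sigma_k>0\}$, with $\min\emptyset=\infty$.*

*Proof.* For the upper bound, zero every coordinate in (9). For the lower bound, fix $k$ and keep in (9) only actions $a,a'$ with $c_{ak}-c_{a'k}=\sigma_k$. Put $Y=\sum_l(c_{al}-c_{a'l})x_l\psi_l$. The maximum of two numbers is their average plus half their distance, and here the average has mean zero. So $G(x)\ge\frac12\mathbb E|Y|$. By (1),
$$\sigma_k|x_k|=|\mathbb E[Y\psi_k]|\le\|\psi_k\|_\infty\,\mathbb E|Y|.\qquad\square$$

The last step, testing against an eigenfunction, is the one Szpankowski uses for total variation in his Lemma 6. His Appendix C.2 and Remark 4(iv) suggest that, when $\lambda_3=-\lambda_2$, the coefficient in (6) can vanish for just one parity of $d$, leaving the exponent undefined. Corollary 1 shows that this cannot happen for a reversible chain.

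**Corollary 2 (A sharper deadline).** *Theorem 1 remains true when $\rho/(2\delta)$ in (3) is replaced by*
$$\gamma=\max_{a\notin\mathcal A^*}\frac{\operatorname{sd}(r_{a^*}-r_a)}{\mathbb E(r_{a^*}-r_a)}\le\frac{\rho}{2\delta}.$$

*Proof.* Step (8) needs only $L\|x\|\operatorname{sd}u\le\mathbb Eu$, which holds when $\gamma L\|x\|\le1$. $\square$

**Example 1 (Betting on the rarest state).** Take any $\pi>0$ and $\theta\in(0,1)$, and let $K=\theta I+(1-\theta)\mathbf 1\pi^\top$, so that $\lambda_2=\theta$. Choose $s_0$ with $\pi(s_0)=p=\pi_{\min}$. One action pays $0$ and the other pays $\mathbf 1_{s_0}-c$, where $p<c<1$. The bet can be profitable only after the report $s_0$, so
$$\mathcal V_\Phi(d)=p\,\big((1-p)\theta^d-(c-p)\big)^+,\qquad D_0=\Big\lceil\frac1\mu\log\frac{1-p}{c-p}\Big\rceil .$$
Since $\gamma L=(1-p)/(c-p)$, Corollary 2 is exact here. Before rounding, the bound (3) is larger by $\frac1{2\mu}\log\frac1{4p(1-p)}$, which is unbounded as $p\to0$.

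**Conclusion.** The delayed value is one function $F$ sampled along the sequence $\lambda^d\to0$. For a smooth payoff, $F$ has zero gradient and a diagonal Hessian at the origin. For a finite-action payoff, it agrees near the origin with the centered maximum (9). These two facts give the whole aging trichotomy.

## AI use statement

This note was written by an AI system. Its proofs have not been refereed or machine-checked.
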